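# Pre-trained PCA in Closed Form: Linear Probing under Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest model of pre-training learns a PCA encoder on unlabeled data and then fits a linear probe on an independent labeled sample. When the encoder width is proportional to the dimension, its exact risk has been known only if the true eigenvectors are given or the covariance is the identity up to a spike. We determine the risk for Gaussian data with an arbitrary limiting spectrum and an arbitrary task. For the least-squares probe the answer is in closed form. It is an integral over the discarded sample eigenvalues plus a point mass at one distinguished retained eigenvalue. The proof shows that a mixed resolvent of the population and sample covariances solves a scalar Wiener–Hopf problem. The same factorization gives the limiting spectrum of the covariance that the encoder leaves unexplained. For ridge and overparameterized probes we reduce the risk to a scalar integral equation.

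## 1 Introduction

A pre-trained encoder is estimated from finitely many unlabeled samples. In high dimensions its range therefore stays far from that of the ideal encoder. The probe repairs part of this error, because the retained features are correlated with the lost ones. A theory of pre-training has to say how much error remains.

Anonymous (n.d.) posed this question for a PCA encoder with a linear head. That paper bounds the PCA projection loss through inverse eigenvalue gaps, and it leaves open a closed form for the downstream risk. Njaradi et al. (2026) obtained the risk for rank-one spiked covariances. There the repair made by the probe is a single Sherman–Morrison correction.

For a general spectrum the correction has extensive rank. The probe inverts the population covariance compressed to a sample principal subspace, and these two objects are neither commuting nor asymptotically free. Formulas for eigenvector overlaps do not give this inverse. Our contributions are the following.

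- We prove a **closed form for the risk** of the least-squares probe, for a general spectrum and task (Theorem 1). It needs no eigenvalue gap and allows fewer pre-training samples than features.
- We determine the **limiting spectrum of the unexplained covariance** (Theorem 2). For a latent space of proportional dimension, this determines the law of its **principal angles** with the learned subspace.
- We characterize the risk of **ridge and minimum-norm probes** through one scalar equation (Theorem 3).

## 2 Related work

**PCA-regression.** Xu & Hsu (2019) compute the limiting risk when the population eigenvectors are known. When PCA and regression use the same sample, Gedon et al. (2024) treat spiked covariances and Green & Romanov (2024) treat general ones. Kim et al. (2026) give finite-sample bounds. The same-sample estimator is a spectral function of the sample covariance, so its risk involves at most two resolvents. The pre-trained estimator does not have this form.

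**Analysis of pre-training.** The closest work is Njaradi et al. (2026), which studies our model and scaling. It includes overparameterized probes and different spikes in the two stages, but the bulk of the covariance is the identity. Tinati & Tu (2026) give large-sample expansions for general two-stage estimators.

**Sample eigenvectors.** Ledoit & Péché (2011) compute mean overlaps between sample and population eigenvectors. Angles between whole subspaces have been studied perturbatively (Allez & Bouchaud, 2012) and for a leading block of bounded dimension (Dinh et al., 2026). Free probability shows that the normalized traces considered here have limits. To our knowledge their values are new.

**Methods.** Lemma 3 is a form of the Stein–Haff identity (Haff, 1979). Solving a singular integral equation by factorization goes back to Carleman (see Muskhelishvili, 1953). We use the exponential representation of Aronszajn & Donoghue (1956). Mixed resolvent traces are known to satisfy closed equations in the two-matrix model (Eynard & Orantin, 2005). The new steps are that the equations close for a compressed inverse, and that a second identity locates the zero which the factorization leaves undetermined.

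## 3 Problem formulation

**Data generator.** Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$ and $y=\beta^\top x+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$. We observe $N$ unlabeled samples and, independently, $n$ labeled samples $(X,\mathbf y)$. We write $A=\Sigma^{-1}$.

**Model.** Let $S=N^{-1}\sum_i x_ix_i^\top$ be the covariance of the unlabeled sample, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and eigenvectors $v_1,\dots,v_m$. Put
$$V=[v_1,\dots,v_k],\qquad W=[v_{k+1},\dots,v_m],\qquad P=VV^\top .$$
The encoder is $x\mapsto V^\top x$, and the probe gives $\hat\beta=V(XV)^+\mathbf y$. The covariance of $x$ given its encoding is
$$C=\Sigma-\Sigma V(V^\top\Sigma V)^{-1}V^\top\Sigma=W(W^\top AW)^{-1}W^\top. \tag{1}$$

**Asymptotic regime.** Let $N\to\infty$ with
$$m/N\to\gamma\in(0,\infty),\qquad k/N\to\alpha\in(0,\min(1,\gamma)).$$
The eigenvalues $s_i$ of $\Sigma$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$, and their empirical law tends to $\mu$.

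A task is described by a deterministic matrix $\Gamma\succeq0$ of bounded trace. A single task has $\Gamma=\beta\beta^\top$, and an average over tasks has $\Gamma=\mathbb E\beta\beta^\top$. With $e_i$ the eigenvectors of $\Sigma$, we assume that $\sum_i(e_i^\top\Gamma e_i)\delta_{s_i}$ tends weakly to a measure $\tau$. This measure may charge spikes outside the support of $\mu$.

**Known limits.** Write $G_\pi(z)=\int\pi(d\lambda)/(z-\lambda)$ for a finite measure $\pi$. We use three published facts.

1. Almost surely, $\rho_N=N^{-1}\big(\sum_a\delta_{\lambda_a}+(N-m)\delta_0\big)$ tends to a compactly supported probability measure $\rho$ (Silverstein, 1995). For $\operatorname{Im}z>0$, $g=G_\rho(z)$ is the unique solution with $\operatorname{Im}g<0$ of
$$z=\frac1g+\gamma\int\frac{s\,\mu(ds)}{1-sg}. \tag{2}$$
2. The function $g$ extends continuously to $\mathbb R\setminus\{0\}$. Thus $\rho$ has a continuous density $\rho(\lambda)$ on $(0,\infty)$. Its mass at zero is $(1-\gamma)_+$ (Silverstein & Choi, 1995).
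3. Almost surely, $\omega_N=\sum_a(v_a^\top\Gamma v_a)\delta_{\lambda_a}$ tends to the measure $\omega$ with $G_\omega(z)=\int\tau(ds)/[z(1-sg(z))]$ (Rubio & Mestre, 2011).

In particular, where $\rho(\lambda)>0$,
$$\frac{d\omega}{d\rho}(\lambda)=\int\frac{s\,\tau(ds)}{\lambda\,|1-sg(\lambda)|^2}. \tag{3}$$
For $\Gamma=I/N$, the measure $\omega$ is $\rho_S:=\rho+(\gamma-1)\delta_0$.

**The cut.** Let $\theta>0$ satisfy $\rho((\theta,\infty))=\alpha$. We assume one of the following.

- **(a)** The cut is inside the spectrum: $\rho(\theta)>0$.
- **(b)** The cut is in a gap: $\mathbb P(\lambda_{k+1}<\theta-\delta,\ \lambda_k>\theta+\delta)\to1$ for some $\delta>0$.

For every $\mu$ and $\gamma$, case (a) holds on an open set of values of $\alpha$ of full measure.

## 4 Analyzing the least-squares probe

### 4.1 Theoretical analysis

**Risk decomposition.** The labeled sample enters through a classical factor (Breiman & Freedman, 1983).

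**Lemma 1.** *If $n\ge k+2$, the risk given the unlabeled sample is*
$$R=\mathbb E\big[(y-\hat\beta^\top x)^2\mid S\big]=\frac{n-1}{n-k-1}\,\big(\sigma^2+\beta^\top C\beta\big).$$

The proof is in Appendix A.1. It remains to find $\beta^\top C\beta$.

**Asymptotics for general features.** Define
$$\Phi(z)=g(z)+g_+(z),\qquad g_+(z)=\int_{(\theta,\infty)}\frac{\rho(d\lambda)}{z-\lambda}.$$
So $\Phi$ is the Cauchy transform of the sample spectrum with the retained eigenvalues counted twice. It extends continuously from the upper half-plane to $(0,\infty)\setminus\{\theta\}$. Put
$$\varphi(x)=-\arg\Phi(x)\in[0,\pi],\qquad \lambda_*=\inf\{x>\theta:\operatorname{Re}\Phi(x)>0\}.$$
The phase $\varphi$ is defined almost everywhere and vanishes for large $x$. Define the weights
$$w(\lambda)=\frac{\lambda}{1+\alpha}\cdot\frac{\theta-\lambda}{\lambda_*-\lambda}\,\exp\Big(\frac1\pi\int_\theta^\infty\frac{\varphi(x)}{x-\lambda}\,dx\Big),\qquad 0\le\lambda<\theta,$$
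$$w_*=(\lambda_*-\theta)\exp\Big(\frac1\pi\int_0^\theta\frac{\varphi(x)}{\lambda_*-x}\,dx\Big).$$

**Theorem 1.** *In the setting of Section 3, $\operatorname{Tr}(C\Gamma)$ converges in $L^1$ to*
$$\boxed{\;B=\int_{[0,\theta)}w(\lambda)\,\omega(d\lambda)+w_*\int\frac{s\,\tau(ds)}{\lambda_*\,|1-sg(\lambda_*)|^2}\;} \tag{4}$$
*The second term is omitted if $\lambda_*=\theta$. In case (a), $\lambda_*$ is the unique zero of $\operatorname{Re}\Phi$ in $(\theta,\infty)$, and $\rho(\lambda_*)>0$.*

*In particular, if $\Gamma=\beta\beta^\top$ and $n/N\to\nu>\alpha$, then in $L^1$*
$$R\to\frac{\sigma^2+B}{1-\alpha/\nu}.$$

The proof is in Appendices B.1–B.4. Once the Marčenko–Pastur equation (2) is solved, the formula requires only integration and one real root. By (3), it depends on $\Sigma$ only through $\rho$ and $\omega$, which are limits of quantities computed from $S$ and the task.

The object behind the theorem is
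$$F(z)=1-\lim N^{-1}\operatorname{Tr}\big[C(z-S)^{-1}\big].$$
We show that $z\Phi F$ is analytic across the discarded spectrum, and that $F$ has the sign of $\operatorname{Re}\Phi$ on the retained spectrum. These two facts force
$$F(z)=\frac{z-\lambda_*}{z-\theta}\exp\Big(-\frac1\pi\int_0^\theta\frac{\varphi(x)}{z-x}\,dx\Big). \tag{5}$$
The weights in (4) form the spectral measure of its reciprocal:
$$\frac1{F(z)}=1+\int_{(0,\theta)}\frac{w(\lambda)\rho(d\lambda)}{z-\lambda}+\frac{w_*}{z-\lambda_*}. \tag{6}$$

**Spectrum of the unexplained covariance.** For $\xi\ge0$, define $\varphi_\xi$ and $\lambda_*(\xi)$ as above with $\Phi+\xi$ in place of $\Phi$. Let $\xi_0=\infty$ if $\gamma\le1$, and $\xi_0=-\Phi(0)>0$ if $\gamma>1$.

**Theorem 2.** *For $0\le\xi<\xi_0$, in probability,*
$$\frac1N\operatorname{Tr}\big[C(I+\xi C)^{-1}\big]\to L(\xi):=\lambda_*(\xi)-\theta+\frac1\pi\int_0^\theta\varphi_\xi(x)\,dx. \tag{7}$$
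*The eigenvalue distribution of $C$ converges in probability to a deterministic law, which (7) determines.*

The proof is in Appendix B.5. For a uniformly random unit task, (4) therefore simplifies to $B=L(0)/\gamma$.

### 4.2 Examples

**One spike.** Let $\Sigma=I+(s-1)\beta\beta^\top$ with $s>1$ and $\|\beta\|=1$. In the bulk, (2) gives $|g|^2=1/\lambda$ and $2\operatorname{Re}g=(\lambda+1-\gamma)/\lambda$. Hence
$$\lambda|1-sg|^2=(s-1)(\lambda_s-\lambda),\qquad \lambda_s=s+\frac{\gamma s}{s-1}.$$
By (4) and (6), $B=\frac{s}{s-1}\big(1/F(\lambda_s)-1\big)$. Here $C$ is a rank-one perturbation of $I-P$, so $F(\lambda_s)=1-(1-1/s)p$ with $p=\omega([0,\theta))$. We obtain
$$B=\frac{p}{1-(1-1/s)p}.$$
This agrees with the Sherman–Morrison formula applied to (1), and with the residual variance in Njaradi et al. (2026).

**Keeping every component.** Let $\gamma>1$ and formally set $\alpha=1$. Then $\Phi=2g$ and $w_*=\lambda_*$, and only the point mass survives in (4). Writing $g(\lambda_*)=-i/\sqrt\eta$ in (2) gives
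$$B=\int\frac{s\eta}{s^2+\eta}\,\tau(ds),\qquad \gamma\int\frac{s^2}{s^2+\eta}\,\mu(ds)=1.$$
This is the known residual of a Gaussian sketch (Dereziński et al., 2020), so it checks the point mass for a general spectrum.

**Latent variable data.** Let $\Sigma=I+(s-1)Q$ with $s>1$, where $Q$ projects onto a latent space of dimension $d$ and $d/N\to\zeta>0$. Write the eigenvalues of $Q(I-P)Q$ on this space as $\sin^2\psi_j$, so that the $\psi_j$ are its principal angles to the encoder. Apart from eigenvalues equal to $0$ or $1$, the spectrum of $C$ consists of the numbers
$$\big(1-(1-1/s)\sin^2\psi_j\big)^{-1}.$$
Theorem 2 therefore determines the limiting law of the angles. Since $\operatorname{Tr}(AC)=m-k$, every unit task in the latent space has
$$B=\frac{s}{s-1}\cdot\frac{L(0)-\gamma+\alpha}{\zeta}.$$

## 5 Ridge and overparameterized probes

### 5.1 Generalization of the problem formulation

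Let $n/N\to\nu\in(0,\infty)$ and take
$$\hat\beta=V(V^\top X^\top XV+n\ell I)^+V^\top X^\top\mathbf y .$$
We assume that $\ell>0$, or that $\ell=0$ and $\alpha>\nu$. Let $R_\ell$ be the test error given $S$ and $X$. The role of $C$ is now played by
$$C_t=(A+tP)^{-1}=\Sigma-\Sigma V(V^\top\Sigma V+t^{-1}I)^{-1}V^\top\Sigma. \tag{8}$$
Thus $C_0=\Sigma$ and $C_\infty=C$, and $\|C_t-C\|=O(1/t)$ uniformly in $N$.

### 5.2 Theoretical analysis

For a measure $H$, define
$$h_H(\lambda)=\int_{x>\theta}\frac{H(dx)}{\lambda-x}\quad(\lambda<\theta),\qquad h_H(\lambda)=1-\int_{x<\theta}\frac{H(dx)}{\lambda-x}\quad(\lambda>\theta).$$
Consider the following equation for a measure $U$:
$$z\,g(z)\,G_U(z)=\int\frac{\lambda}{z-\lambda}\big[\omega(d\lambda)-t\,h_H(\lambda)\,U(d\lambda)\big],\qquad z\notin\mathbb R. \tag{9}$$

**Theorem 3.** *There is a unique family $(H_t)_{t\ge0}$, with densities in $L^2(\rho_S)$ that are real-analytic in $t\in[0,\infty)$, which solves (9) with $U=H=H_t$ and $\omega=\rho_S$. For any task there is a unique family $(U_t)$, likewise analytic in $L^2(\omega)$, which solves (9) with $H=H_t$. Put*
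$$D(\kappa)=\kappa^{-1}H_{1/\kappa}((\theta,\infty)),\qquad b(\kappa)=U_{1/\kappa}(\mathbb R).$$
*Let $\kappa>0$ be the unique root of $1-\ell/\kappa=D(\kappa)/\nu$. Then, in probability,*
$$R_\ell\to\frac{\sigma^2+b(\kappa)-\kappa b'(\kappa)}{1-\big(D(\kappa)+\kappa D'(\kappa)\big)/\nu}.$$

The proof is in Appendix C. Only the equation for $H_t$ is nonlinear, and it does not depend on the task. Theorems 1 and 3 together cover both sides of the interpolation threshold $k=n$.

## 6 Conclusion

**Limitations.** We assume Gaussian features with the same covariance in both stages, and eigenvalues bounded away from zero and infinity. The encoder width is proportional to the dimension. A cut exactly at an edge or cusp of $\rho$ is not treated. Theorem 3 is a characterization and not a closed form. The checks in Section 4.2 are analytical; we report no simulations.

**Pre-training.** The cost of a misaligned PCA encoder can be computed exactly for a general spectrum. In the proportional regime this answers the question left open by Anonymous (n.d.). It also gives the pre-trained counterpart of the known-eigenvector and same-sample theories of PCA-regression.

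# Appendix

## A General

### A.1 Notation and proof of Lemma 1

We write $Y_{ab}=v_a^\top Yv_b$ for a matrix $Y$, and $f_a=f(\lambda_a)$ for a function $f$. Also
$$f[x,y]=\frac{f(x)-f(y)}{x-y},\qquad f[x,x]=f'(x),\qquad \mathcal Df(\lambda)=\int f[\lambda,x]\,\rho(dx).$$

In both cases (a) and (b), for every $\epsilon>0$ we have $\lambda_k>\theta-\epsilon$ and $\lambda_{k+1}<\theta+\epsilon$ with probability tending to one. The functions $g$ and $G_\omega$ are bounded near $\theta$. In case (a) this follows from $|1-sg|\ge s|\operatorname{Im}g|$, and in case (b) the measures have no mass near $\theta$. So $\rho$ and $\omega$ have bounded densities near $\theta$.

*Proof of Lemma 1.* Put $\Sigma_1=V^\top\Sigma V$ and $\beta_1=\Sigma_1^{-1}V^\top\Sigma\beta$. Given $S$, Gaussian conditioning gives
$$y=\beta_1^\top V^\top x+\varepsilon_1,$$
where $\varepsilon_1$ is independent of $V^\top x$ and has variance $\sigma_1^2=\sigma^2+\beta^\top C\beta$. The mean of an inverse Wishart matrix gives the test error $\sigma_1^2\,(1+k/(n-k-1))$. ∎

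### A.2 Limit measures and concentration

For $t\in[0,\infty]$, define
$$U_N=\sum_a(C_t\Gamma)_{aa}\,\delta_{\lambda_a},\qquad H_N=\frac1N\sum_a(C_t)_{aa}\,\delta_{\lambda_a}.$$
The total mass of $U_N$ is $\operatorname{Tr}(C_t\Gamma)$, and $H_N$ is the case $\Gamma=I/N$. By Cauchy–Schwarz,
$$\Big|\int f\,dU_N\Big|\le\|C_t\|\,(\operatorname{Tr}\Gamma)^{1/2}\Big(\int |f|^2\,d\omega_N\Big)^{1/2}. \tag{10}$$
Moreover, $\|S\|$ is bounded by a constant with probability tending to one. So every subsequence has a further subsequence along which $\mathbb EU_N\to U$ and $\mathbb EH_N\to H$ weakly. We work along such a subsequence and identify the limits. By (10), $U$ has a density in $L^2(\omega)$. In particular, $U$ and $H$ have no atom at $\theta$.

**Lemma 2.** *(i) $H_N\to H$ weakly in probability. (ii) Suppose that $\mathbb E\operatorname{Tr}(C_t\Gamma)$ has the same limit for all sequences $k$ allowed in Section 3 with the given $\alpha$ and $\theta$. Then $\operatorname{Tr}(C_t\Gamma)$ converges in $L^1$.*

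*Proof.* Let $p:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\theta-\epsilon$ and to $1$ above $\theta+\epsilon$. For finite $t$, put $\tilde C=(A+tp(S))^{-1}$.

Write $S=Y^\top Y$ with $Y=Z\Sigma^{1/2}/\sqrt N$ and $Z$ standard Gaussian. If $x\mapsto f(x^2)$ is Lipschitz, then $Y\mapsto f(Y^\top Y)$ is Lipschitz in Frobenius norm, as one sees from the symmetric dilation of $Y$. This applies to $p$ and to any $f\in C_c^\infty$. Hence $N^{-1}\operatorname{Tr}(f(S)\tilde C)$ and $\operatorname{Tr}(\tilde C\Gamma)$ are $O(N^{-1/2})$-Lipschitz in $Z$. Their variances tend to zero by the Gaussian Poincaré inequality.

(i) With probability tending to one, $P-p(S)$ has rank $O(\epsilon N)$, and hence so does $C_t-\tilde C$. Thus $\int f\,dH_N$ is within $O(\epsilon)$ of a concentrated quantity. Let $\epsilon\to0$. For $t=\infty$, use also $\|C_t-C\|=O(1/t)$.

(ii) In case (b), $P=p(S)$ with probability tending to one if $\epsilon$ is small.

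In case (a), write $T(j)$ for $\operatorname{Tr}(C_t\Gamma)$ at width $j$, and put $k_\pm=k\pm\lfloor\delta N\rfloor$. The function $T$ is nonincreasing. We have
$$\lim_{\delta\to0}\limsup_N\mathbb E[T(k_-)-T(k_+)]=0,$$
since otherwise a diagonal sequence $\delta_N\to0$ would contradict the hypothesis. Given $\delta$, choose $\epsilon$ so small that $p(S)$ lies between the projectors of widths $k_-$ and $k_+$ with probability tending to one. Then both $T(k)$ and $\operatorname{Tr}(\tilde C\Gamma)$ lie in $[T(k_+),T(k_-)]$, which proves concentration.

For $t=\infty$, in either case, define $\tilde C$ with a large finite $t'$. This adds an error $O(1/t')$. ∎

### A.3 Jumps across the real axis

Let $Y$ be analytic off $\mathbb R$, with $Y(\bar z)=\overline{Y(z)}$ and locally polynomial growth in $1/|\operatorname{Im}z|$. Its jump is the distribution
$$[Y]=-\frac1\pi\lim_{y\downarrow0}\operatorname{Im}Y(\cdot+iy).$$
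If $[Y]$ vanishes on an open interval, then $Y$ extends analytically across it (Hörmander, 1983, §3.1). For compactly supported real measures $U,U'$,
$$[G_U]=U,\qquad [zY]=x[Y],\qquad [G_UG_{U'}](f)=\iint f[x,y]\,U(dx)\,U'(dy). \tag{11}$$
The last formula holds because $1/((z-x)(z-y))$ is a divided difference of $1/(z-\cdot)$, and because the Poisson smoothing of $f'$ converges uniformly to $f'$.

If $U$ has no atom at $\theta$, dominated convergence gives
$$\int_{|z-\theta|<\epsilon}|G_U|\,d\mathrm{Area}\le \mathrm{const}\cdot\epsilon\int\min\Big(1,\frac{\epsilon}{|x-\theta|}\Big)|U|(dx)=o(\epsilon). \tag{12}$$

### A.4 Integration by parts

Let $\partial_{ab}$ be the derivative along the rotation $\dot v_a=v_b$, $\dot v_b=-v_a$. Write $a\nsim b$ if exactly one of $a,b$ is at most $k$.

Fix $f\in C_c^\infty(\mathbb R)$ with $f(0)=0$ and $f=0$ on $(\theta-2\delta,\theta+2\delta)$. Take a smooth cutoff $\chi=\chi_1(\lambda_k)\chi_2(\lambda_{k+1})$, where $\chi_1$ rises from $0$ to $1$ on $[\theta-\delta,\theta-\delta/2]$ and $\chi_2$ falls from $1$ to $0$ on $[\theta+\delta/2,\theta+\delta]$. Then $\chi\to1$ in probability. If $\chi f_a\ne0$, then $a\le k$ exactly when $\lambda_a>\theta$, and $|\lambda_a-\lambda_b|\ge\delta$ for all $b\nsim a$.

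**Lemma 3.** *Let $K$ be a smooth matrix function of $P$ whose trace norm is bounded uniformly in $N$. Then*
$$\mathbb E\operatorname{Tr}(f(S)AK)=\mathbb E\operatorname{Tr}(\mathcal Df(S)K)+\frac1N\,\mathbb E\,\chi\sum_{a\nsim b}\frac{f_a\,(\partial_{ab}K)_{ba}}{\lambda_a-\lambda_b}+o(1). \tag{13}$$

*Proof.* Let $r=\min(m,N)$. Choose the eigenvector signs and a basis of $\ker S$ uniformly at random. With respect to Lebesgue measure on $\lambda_1>\dots>\lambda_r>0$ and Haar measure on the eigenvectors, the joint density is proportional to
$$\prod_{a\le r}\lambda_a^{(|N-m|-1)/2}\prod_{a<b\le r}(\lambda_a-\lambda_b)\,\exp\Big(-\frac N2\sum_a\lambda_aA_{aa}\Big).$$
See Uhlig (1994) for $N<m$.

Fix $a\le r$ and integrate by parts in $\lambda_a$. There are no boundary terms, because of the Vandermonde factor and $f(0)=0$. Also $f_a\,\partial\chi/\partial\lambda_a=0$. With $b$ running over all $m$ indices,
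$$N\,\mathbb E\chi f_aA_{aa}K_{aa}=\mathbb E\chi K_{aa}\Big(2f'(\lambda_a)+(N-m-1)\frac{f_a}{\lambda_a}+2\sum_{b\ne a}\frac{f_a}{\lambda_a-\lambda_b}\Big).$$
Integration by parts along $\partial_{ab}$ gives
$$N\,\mathbb E\chi f_aA_{ab}K_{ba}=\mathbb E\chi f_a\,\frac{K_{bb}-K_{aa}+(\partial_{ab}K)_{ba}}{\lambda_a-\lambda_b}.$$
The Vandermonde factor and $f(0)=0$ make all these terms integrable.

Sum over $a\le r$ and $b\ne a$. For every $a\le m$, the total coefficient of $K_{aa}$ is
$$N\int f[\lambda_a,x]\,\rho_N(dx)+f'(\lambda_a)-f[\lambda_a,0].$$
After division by $N$, this differs from $\mathcal Df(\lambda_a)$ by a bounded quantity that tends to zero uniformly in $a$. Finally, $\partial_{ab}K=0$ unless $a\nsim b$. ∎

## B Proofs for the least-squares probe

Here $t=\infty$. The measures $H$ and $U$ are supported on $[0,\theta]$. By (1), $C_{bb}\in[s_-,s_+]$ for $b>k$, so
$$s_-\,\rho_S\le H\le s_+\,\rho_S\quad\text{on }[0,\theta). \tag{14}$$
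Put $F=1-G_H$. This function maps the upper half-plane into itself. It is strictly increasing on every real interval that misses the support of $H$.

### B.1 Three identities

**Lemma 4.**

1. *The functions $z(\Phi G_U-G_\omega)$ and $M=z\Phi F$ extend analytically across $(-\infty,\theta)$.*
2. *For $x\in\operatorname{supp}\rho\cap(\theta,\infty)$, we have $\operatorname{Re}\Phi(x)=q(x)F(x)$ with $q(x)\in[1/s_+,1/s_-]$.*
3. *There is a finite signed measure $U'$ such that $F\,dU'=d\omega-G_U\,d\rho$ on $(\theta,\infty)$.*

*Proof.* **Part 1.** Take $f$ supported in $(-\infty,\theta)$ with $f(0)=0$, and $K=C\Gamma$. Since $v_a^\top AC=v_a^\top$ for $a>k$, the left side of (13) tends to $\int f\,d\omega$.

For $b\le k<a$, we have $K_{ba}=K_{bb}=0$ identically. Differentiating $K_{ba}=0$ gives $(\partial_{ab}K)_{ba}=K_{aa}$. So (13) becomes
$$\int f\,d\omega=\int(\mathcal Df+fg_+)\,dU=[\Phi G_U](f),$$
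where the last equality is (11). Taking $f(x)=xf_1(x)$ with $f_1$ arbitrary shows that $z(\Phi G_U-G_\omega)$ has no jump on $(-\infty,\theta)$.

For $\Gamma=I/N$ we have $U=H$ and $zG_\omega=zg+\gamma-1$. Hence $M=zg_+-z(\Phi G_H-g)$ also has no jump there.

**A derivative formula.** Put $T=I-CA$. For $a\le k<b$, differentiating the second expression in (1) gives
$$\partial_{ab}C=-Tv_av_b^\top C-Cv_bv_a^\top T^\top .$$
Thus, for a fixed matrix $Y$,
$$(\partial_{ab}(CY))_{ba}=-C_{bb}\,(T^\top Y)_{aa}-T_{ba}(CY)_{ba}. \tag{15}$$
If $Y$ has bounded trace norm, the last term contributes at most
$$\frac{\|f\|_\infty\|T\|_F\|CY\|_F}{N\delta}=O(N^{-1/2})$$
to (13).

In Parts 2 and 3, $f$ is supported in $(\theta,\infty)$. By Lemma 2(i), $N^{-1}\sum_{b>k}C_{bb}/(x-\lambda_b)\to G_H(x)$ in probability, uniformly on $\operatorname{supp}f$. This sum is bounded where $\chi>0$, so we may replace it by its limit inside the expectation.

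**Part 2.** Take $K=T/N$. Then $T_{aa}$ equals $1$ for $a\le k$ and $0$ for $a>k$. By (1),
$$AT=T^\top A=V(V^\top\Sigma V)^{-1}V^\top .$$
So $q_a=(AT)_{aa}$ lies in $[1/s_+,1/s_-]$ for $a\le k$. Along a further subsequence, the mean of $N^{-1}\sum_{a\le k}q_a\delta_{\lambda_a}$ tends to $q\,d\rho$ on $(\theta,\infty)$, with $q$ in the same range. Equations (13) and (15), with $Y=-A/N$, give
$$\int fq\,d\rho=\int_{(\theta,\infty)}\mathcal Df\,d\rho+\int fq\,G_H\,d\rho .$$
The middle integral is $[gg_+](f)$. On $(\theta,\infty)$, both $g$ and $g_+$ have continuous boundary values with imaginary part $-\pi\rho$. So this integral equals $\int f\operatorname{Re}\Phi\,d\rho$.

Therefore $qF=\operatorname{Re}\Phi$ holds $\rho$-almost everywhere. Continuity of $F$ and $\Phi$ extends the assertion to the support.

**Part 3.** Take $K=C\Gamma$, and let $U'$ be a subsequential limit of $\mathbb E\sum_a(T^\top\Gamma)_{aa}\delta_{\lambda_a}$. Since $AK=\Gamma-T^\top\Gamma$, equations (13) and (15) give
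$$\int f\,d\omega-\int f\,dU'=\int fG_U\,d\rho-\int fG_H\,dU' .$$
This is the claim. ∎

### B.2 Signs on the real axis

Define $J(x)=M(x)/x$ for $0<x<\theta$, and $J(x)=F(x)\operatorname{Re}\Phi(x)$ for $x>\theta$. This function is continuous on both intervals. Off the support of $\rho$ it equals $F\Phi$, which also defines it at $\theta$ in case (b).

**On the support.** Let $0<x<\theta$ and $\rho(x)>0$. Near $x$, the function $F=M/(z\Phi)$ has continuous boundary values, and
$$\operatorname{Im}F=\frac{\pi\rho\,J}{|\Phi|^2}.$$
Since $\operatorname{Im}F/\pi$ is the density of $H$, (14) gives $J\ge s_-|\Phi|^2$. By continuity this holds on all of $\operatorname{supp}\rho\cap(0,\theta)$. On $\operatorname{supp}\rho\cap(\theta,\infty)$, Lemma 4(2) gives $J\ge0$.

**In the gaps.** Let $(e,e')$ be a component of $(0,\infty)\setminus\operatorname{supp}\rho$. On it, $\Phi$ strictly decreases and $F$ strictly increases. We show that they never have opposite signs.

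Suppose that $\Phi(x)<0<F(x)$. Then $e'<\infty$, because $\Phi>0$ above the support. Also $J\le J(x)<0$ on $[x,e')$, which contradicts $J(e')\ge0$.

Suppose that $F(x)<0<\Phi(x)$. If $e>0$, the same argument contradicts $J(e)\ge0$. If $e=0$, then $\Phi(x)>0$ requires an atom of $\rho$ at zero, so $\gamma<1$. But $F(x)<0$ requires an atom of $H$ at zero, so $\gamma>1$ by (14). This is again a contradiction.

Hence $J\ge0$ in the gap. Since $F$ and $\Phi$ are strictly monotone in opposite directions, a zero of either would make $J$ negative nearby. So $J>0$ in every gap.

**The argument of $F$.** The boundary values of $\Phi$ are nonzero almost everywhere. Thus $J>0$ and $\arg F=\varphi$ almost everywhere on $(0,\theta)$. On $(-\infty,0)$, $F$ is positive.

On $(\theta,\infty)$, $F$ increases to $1$ and has the same sign as $\operatorname{Re}\Phi$ at every point. So $F$ is negative on $(\theta,\lambda_*)$ and positive on $(\lambda_*,\infty)$. If $\lambda_*>\theta$, it is a simple zero of $F$ and the only zero of $\operatorname{Re}\Phi$ in $(\theta,\infty)$. In case (a), (14) gives $F(\theta+)=-\infty$, so indeed $\lambda_*>\theta$.

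### B.3 Factorization

The functions $\log F$ and $\log(z\Phi/(1+\alpha))$ are analytic in the upper half-plane. They have bounded imaginary parts and vanish at infinity. Each is therefore the Cauchy integral of its boundary imaginary part (Aronszajn & Donoghue, 1956).

For $F$, Section B.2 then gives (5). For $\Phi$, we obtain
$$z\Phi(z)=(1+\alpha)\exp\Big(\frac1\pi\int_0^\infty\frac{\varphi(x)}{z-x}\,dx\Big). \tag{16}$$
Multiplying the two formulas,
$$M(z)=(1+\alpha)\,\frac{z-\lambda_*}{z-\theta}\,\exp\Big(\frac1\pi\int_\theta^\infty\frac{\varphi(x)}{z-x}\,dx\Big).$$
Thus $M$ has no zero in $\mathbb C\setminus[\theta,\infty)$, and $w(\lambda)=\lambda/M(\lambda)$. If $\lambda_*>\theta$, then $w_*=1/F'(\lambda_*)$. We need two more facts.

**The value of $G_U$ at $\lambda_*$.** Suppose that $\lambda_*>\theta$. Then $\varphi\ge\pi/2$ just to the left of $\lambda_*$, and $\varphi\le\pi/2$ to its right. Put $z=\lambda_*+iy$ in (16) and pair the points $x=\lambda_*\pm u$. A symmetric neighborhood of $\lambda_*$ then contributes a nonnegative amount to the real part of the exponent. Letting $y\to0$ shows that $\Phi(\lambda_*)\ne0$. Since $\operatorname{Re}\Phi(\lambda_*)=0$, we get $\rho(\lambda_*)>0$.

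By (3), the measure $d\omega-G_U\,d\rho$ has a continuous density near $\lambda_*$. By Lemma 4(3), this density divided by $F$ is integrable there. As $F$ has a simple zero, the density must vanish at $\lambda_*$. Hence
$$G_U(\lambda_*)=\frac{d\omega}{d\rho}(\lambda_*). \tag{17}$$

**The function $1/F$ is bounded near $\theta$.** In case (b), $F(\theta)\neq0$ by Section B.2.

In case (a), $H$ has density at least some $c>0$ on an interval $(\theta-\delta,\theta)$. Let $z$ be nonreal and close to $\theta$. If $\operatorname{Re}z\le\theta$, integrating over $[\operatorname{Re}z-|\operatorname{Im}z|,\operatorname{Re}z]$ gives $|\operatorname{Im}F(z)|\ge c/2$. If $\operatorname{Re}z\ge\theta$, then
$$\operatorname{Re}G_H(z)\ge\frac c4\log\frac{\delta}{|z-\theta|},$$
so $|F(z)|$ is large.

Formula (6) follows. Indeed, $1/F=z\Phi/M$ has jump $w\,d\rho$ on $(-\infty,\theta)$, is bounded near $\theta$, has residue $w_*$ at $\lambda_*$, and tends to $1$ at infinity.

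### B.4 Proof of Theorem 1

The function $\Psi=G_U/F$ is meromorphic off $[0,\theta]$, and $z\Psi(z)\to U(\mathbb R)$ at infinity. Its only possible pole is $\lambda_*$, when $\lambda_*>\theta$. By (17) and (3), its residue there is the second term of (4).

Let $\mathcal C_\epsilon$ be the circle with diameter $[-1,\theta-\epsilon]$. We deform a large circle onto $\mathcal C_\epsilon$ and the circle $|z-\theta|=\epsilon$:
$$U(\mathbb R)=\operatorname{Res}_{\lambda_*}\Psi+\frac1{2\pi i}\oint_{|z-\theta|=\epsilon}\Psi\,dz+\frac1{2\pi i}\oint_{\mathcal C_\epsilon}\Psi\,dz. \tag{18}$$
To justify this, write
$$\Psi=\frac{zG_\omega}{M}+\frac{z(\Phi G_U-G_\omega)}{M}.$$
The second summand is analytic off $[\theta,\infty)$, by Lemma 4(1). For small $\epsilon$, the first summand is bounded near $\theta-\epsilon$, which is the only point where the two circles meet $[0,\theta]$. So the deformation is valid.

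Only the first summand contributes to the last integral in (18). Since $\omega$ has bounded density near $\theta-\epsilon$, Fubini's theorem and Cauchy's formula evaluate this integral as
$$\int_{[0,\theta-\epsilon)}\frac{\lambda}{M(\lambda)}\,\omega(d\lambda)=\int_{[0,\theta-\epsilon)}w\,d\omega .$$

By (12) and the boundedness of $1/F$, the integral over the small circle tends to zero along some sequence $\epsilon\downarrow0$. Monotone convergence gives $U(\mathbb R)=B$.

This value depends neither on the subsequence nor on the choice of $k$. So $\mathbb E\operatorname{Tr}(C\Gamma)\to B$, and Lemma 2(ii) gives convergence in $L^1$. The claims about $\lambda_*$ were proved in Sections B.2 and B.3. The limit of the risk follows from Lemma 1. ∎

### B.5 Proof of Theorem 2

Comparing the coefficients of $1/z$ in (5) gives $H(\mathbb R)=L(0)$. With Lemma 2(i), this proves the case $\xi=0$.

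For $\xi>0$,
$$C(I+\xi C)^{-1}=W\big(W^\top(A+\xi I)W\big)^{-1}W^\top .$$
This is (1) with $A+\xi I$ in place of $A$. Add $\xi\,\mathbb E\operatorname{Tr}(f(S)K)$ to both sides of (13). The effect is to replace $A$ by $A+\xi I$ and $\mathcal Df$ by $\mathcal Df+\xi f$. The proofs of Lemma 2(i) and of Lemma 4(1) and (2) then apply with $\Phi+\xi$ in place of $\Phi$, and $s_\pm/(1+\xi s_\pm)$ in place of $s_\pm$.

In Section B.2, only one step changes: we must exclude $F<0<\Phi+\xi$ in a gap $(0,e')$. If $\gamma\le1$, then $H$ has no atom at zero, so $F\ge1$ there. If $\gamma>1$, then $\Phi+\xi\le\Phi(0)+\xi<0$ there.

Hence (5) holds with $\varphi_\xi$ and $\lambda_*(\xi)$, and its coefficient of $1/z$ gives (7).

The eigenvalues of $C$ lie in $[0,s_+]$. The values of (7) near $\xi=0$ determine every moment of any subsequential limit law, and so they determine the law. ∎

## C Proofs for ridge and overparameterized probes

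**The equation.** The matrix $C_t$ is analytic in $t\in\mathbb C\setminus(-\infty,-1/s_+]$ and locally bounded there, uniformly in $N$. By (10) and Montel's theorem, we can choose a subsequence along which the limits $H_t$ and $U_t$ of Section A.2 exist for all such $t$. Their densities are weakly analytic and locally bounded, hence analytic, in $L^2(\rho_S)$ and $L^2(\omega)$.

Fix $0\le t<\infty$ and take $K=C_t\Gamma$. Then $AK=\Gamma-tPK$ and $\partial_{ab}K=-tC_t(\partial_{ab}P)K$. For $a\nsim b$ this gives
$$(\partial_{ab}K)_{ba}=\mp t\big((C_t)_{bb}K_{aa}+(C_t)_{ba}K_{ba}\big),$$
with the minus sign when $a\le k$. As in Section B.1, the second product contributes $O(N^{-1/2})$ to (13). Lemmas 2(i) and 3 therefore give
$$\int f\,d\omega=\int\mathcal Df\,dU_t+t\int f\,h_{H_t}\,dU_t$$
for every $f\in C_c^\infty$ that vanishes at $0$ and near $\theta$.

Because $\rho$ and $\omega$ have bounded densities near $\theta$, Hilbert's inequality shows that $H\mapsto h_H$ is a bounded affine map from $L^2(\rho_S)$ to $L^2(\omega)$. So $h_{H_t}U_t$ is a finite measure with no atom at $\theta$.

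By (11), the difference of the two sides of (9) is analytic on $\mathbb C\setminus\{\theta\}$. By (12), the integral of its modulus over $|z-\theta|<\epsilon$ is $o(\epsilon)$, so the singularity at $\theta$ is removable. The difference also vanishes at infinity. Liouville's theorem proves (9).

**Uniqueness.** Expand (9) in powers of $t$. The coefficient of $t^j$ on the right involves only coefficients of $H_t$ and $U_t$ of order less than $j$. Since $zg(z)\ne0$ off the real axis, induction determines all Taylor coefficients of $H_t$, and then those of $U_t$. Analyticity determines both families for all $t\ge0$.

The limits therefore depend neither on the subsequence nor on the choice of $k$. With $\Sigma_1,\beta_1,\sigma_1$ as in Section A.1, equation (8) and Lemma 2 give, in probability,
$$D_N(\kappa):=\frac1N\operatorname{Tr}\Sigma_1(\Sigma_1+\kappa)^{-1}=\frac{\operatorname{Tr}(PC_{1/\kappa})}{N\kappa}\to D(\kappa),$$
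$$b_N(\kappa):=\beta^\top C\beta+\kappa\,\beta_1^\top\Sigma_1(\Sigma_1+\kappa)^{-1}\beta_1=\beta^\top C_{1/\kappa}\beta\to b(\kappa).$$
These functions are analytic and uniformly bounded for $\operatorname{Re}\kappa>0$. So they converge locally uniformly in probability, together with their derivatives.

**The risk.** Given $S$, the probe is a well-specified Gaussian regression with covariance $\Sigma_1$, bounded coefficient vector $\beta_1$ and bounded noise variance $\sigma_1^2$. The spectrum of $\Sigma_1$ lies in $[s_-,s_+]$. The ratio $k/n$ has a positive limit, which exceeds one if $\ell=0$. Under these conditions, the ridge and minimum-norm theorems of Hastie et al. (2022) state that
$$R_\ell=\frac{\sigma_1^2+\kappa_N^2\,\beta_1^\top\Sigma_1(\Sigma_1+\kappa_N)^{-2}\beta_1}{1-n^{-1}\operatorname{Tr}\Sigma_1^2(\Sigma_1+\kappa_N)^{-2}}+o_{\mathbb P}(1),$$
where $\kappa_N>0$ solves $1-\ell/\kappa_N=(N/n)D_N(\kappa_N)$.

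The numerator equals $\sigma^2+b_N-\kappa b_N'$ at $\kappa=\kappa_N$. The denominator equals $1-(N/n)(D_N+\kappa D_N')$ at the same point.

The function $D$ decreases strictly from $\alpha$ to $0$. Hence the limiting equation has a unique root $\kappa$, and $\kappa_N\to\kappa$ in probability. The limiting denominator is positive because $D+\kappa D'<D\le\nu$ at this root. This proves Theorem 3. ∎
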